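# A Uniqueness Theorem for Nonsymmetric Multivariate Dependence Measures

Claude

*Autonomous unpublished manuscript*

Li (2015) constructed a copula-based measure $\tau$ of the dependence of one random variable on a group of random variables. He proved that it characterizes independence and complete dependence and satisfies the data processing inequality. Many other measures are now known to share these properties. We add one ordinal condition, that comparisons of dependence survive the pooling of two populations, and prove that a measure satisfies the strengthened conditions if and only if it is a strictly increasing rescaling of $\tau$. No continuity, measurability or integral form of the measure is assumed. Without the condition on complete dependence, the only other solutions are, on regular copulas, functions of a Rényi mutual information. None of the three types of pooling in the condition can be omitted, and no other can be added. We also consider vector responses.

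## 1. Introduction

Li (2015) asked for a copula-based measure of the dependence of $Y$ on $X=(X_1,\dots,X_n)$ which is zero exactly under independence, is one exactly when $Y$ is a function of $X$, and is unchanged by continuous bijections of $X$. His main result is that a quadratic functional $\tau$, extending the bivariate measure of Dette, Siburg and Stoimenov (2013), has these properties and satisfies the data processing inequality (DPI). The same functional is the population value of the coefficients of Chatterjee (2021) and Azadkia and Chatterjee (2021).

These conditions are far from determining the measure. Later constructions use $L^1$ distances (Griessenberger, Junker and Trutschnig, 2022), kernels (Huang, Deb and Sen, 2022), optimal transport (Wiesel, 2022), rearrangements (Strothmann, Dette and Siburg, 2024) and general convex functionals (Borgonovo et al., 2025; Ansari et al., 2026). Ansari and Fuchs (2025) found a partial order respected by many of these measures. They also showed that the usual conditions do not even force a measure to decrease with the noise level in an additive model. To our knowledge, no set of axioms has been shown to single out $\tau$.

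We strengthen Li's theorem to an existence and uniqueness theorem. The added condition rules out reversals of Simpson's type: when the dependence in one population is raised, with its marginals and a second population held fixed, the dependence in the pooled population should rise. We require this only when the populations are separated in $X$, in $Y$ or in both, and agree in any marginal in which they are not separated. That $\tau$ satisfies the condition is a short computation. The substance of the paper is the converse, in which the integral form, the exponent two and the uniform weighting of ranks are all derived.

The condition is modelled on subgroup consistency in the measurement of inequality and poverty (Shorrocks, 1984; Foster and Shorrocks, 1991). The closest characterization that we know is by Frankel and Volij (2011), who obtain the Atkinson and mutual information indices of segregation from ordinal axioms for finitely many unordered groups. Our Rényi solutions are continuous relatives of their Atkinson indices, whereas $\tau$ comes from the order structure of the response. For copulas, our pooling operations are ordinal sums and the gluing of Siburg and Stoimenov (2008). The value of the bivariate $\tau$ on ordinal sums is known; see Kokol Bukovšek et al. (2026).

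Section 2 gives the conditions and states the theorems. Section 3 describes pooling through conditional distributions and verifies the conditions for $\tau$. Section 4 proves uniqueness. Section 5 shows that the pooling condition is sharp. Section 6 treats vector responses, and Section 7 contains closing remarks.

## 2. Axioms of nonsymmetric dependence measures

Fix $n\ge1$. Every coordinate of $(X,Y)\in\mathbb R^n\times\mathbb R$ is assumed to have a continuous distribution function. Joint densities are not assumed. We write $R(X,Y)$, or $R(Q)$ if $Q$ is the joint law. The properties established by Li (2015) are the following.

a) $R(X,Y)$ is defined for all such pairs and depends only on their copula;

b) $R$ is not required to be symmetric;

c) $0\le R(X,Y)\le1$;

d) $R(X,Y)=0$ exactly when $X$ and $Y$ are independent;

e) $R(X,Y)=1$ exactly when $Y$ is almost surely a Borel function of $X$;

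f) (DPI) $R(X',Y)\le R(X,Y)$ whenever $X'$ and $Y$ are conditionally independent given $X$.

Condition f) implies self-equitability and invariance under continuous bijections of $X$. With $V=F_Y(Y)$ and $F(v)=P(V\le v\mid X)$, Li's measure is

$$\tau(X,Y)=6\int_0^1E\big(F(v)-v\big)^2dv. \tag{1}$$

Throughout, $p\in(0,1)$ and $q=1-p$.

DEFINITION 2.1. A *design* consists of a weight $p$, two laws $P_1,P_2$ for $X$, and two laws $\mu_1,\mu_2$ for $Y$. The measure $R$ is *consistent* on the design if, for all joint laws $Q_1,Q_1'$ with marginals $(P_1,\mu_1)$ and $Q_2$ with marginals $(P_2,\mu_2)$,

$$R(Q_1)\le R(Q_1')\iff R(pQ_1+qQ_2)\le R(pQ_1'+qQ_2), \tag{2}$$

and likewise with the two populations interchanged.

Equivalently, $R(pQ_1+qQ_2)$ is a function of $R(Q_1)$ and $R(Q_2)$, strictly increasing in each. This function is unspecified and may depend on the design.

Call $\mu_1,\mu_2$ *ordered* if, for some $c$, one is carried by $(-\infty,c]$ and the other by $[c,\infty)$. Our new condition is

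g) $R$ is consistent on every design of the following types:

- (A) $P_1,P_2$ are mutually singular and $\mu_1=\mu_2$;
- (B) $P_1,P_2$ are mutually singular and $\mu_1,\mu_2$ are ordered;
- (C) $P_1=P_2$ and $\mu_1,\mu_2$ are ordered.

THEOREM 2.2. *A measure $R$ satisfies a)–g) if and only if $R=\psi(\tau)$ for a strictly increasing $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$.*

We prove a more general statement in which e) is omitted. Let $f(\cdot\mid X)$ be the density of the absolutely continuous part of the conditional law of $V$, and put

$$H_\alpha(X,Y)=1-E\int_0^1f(v\mid X)^\alpha dv,\qquad 0<\alpha<1. \tag{3}$$

Rényi's mutual information of order $\alpha$ is $(\alpha-1)^{-1}\log(1-H_\alpha)$. Call a copula *regular* if it has a density which is either constant on the cells of a uniform grid, or continuous and positive on the closed cube.

THEOREM 2.3. *Suppose that $R$ satisfies a)–d), f) and g). Then there is a strictly increasing $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ such that one of the following holds.*

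*(I) $R=\psi(\tau)$ on all copulas.*

*(II) For some $\alpha\in(0,1)$, $R=\psi(H_\alpha)$ on all regular copulas, and $R$ attains its maximum at a pair for which $Y$ is not a function of $X$.*

*Both alternatives occur.*

For $n=1$ the measure $H_\alpha$ is symmetric. In that case asymmetry at a single regular copula already forces (I).

Rényi (1959) also required a calibration on normal distributions. This fixes $\psi$.

COROLLARY 2.4. *Exactly one measure satisfies a)–g) and equals the multiple correlation coefficient $\rho$ whenever $(X,Y)$ is jointly normal. It is*

$$R=\Big(2\sin\frac{\pi(2\tau+1)}6-1\Big)^{1/2}.$$

PROOF: In the normal case $\tau=\frac3\pi\arcsin\frac{1+\rho^2}2-\frac12$ (Ansari and Fuchs, 2022, Proposition 2.7). This is an increasing bijection of $[0,1]$, and the function $\psi$ in Theorem 2.2 must be its inverse. □

## 3. Basic properties of pooled distributions

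Let $\lambda$ be Lebesgue measure on $I=[0,1]$. The conditional law $\nu=P(V\in\cdot\mid X)$ is a random probability measure on $I$ with mean measure $E\nu=\lambda$. Let $K$ be the convex set of laws of all random probability measures with this mean.

Independence corresponds to the law $\Pi\in K$ of the constant measure $\lambda$. Complete dependence corresponds to the law $M\in K$ of $\delta_U$, where $U$ is uniform. We also use

$$M_t=tM+(1-t)\Pi,\qquad J=\text{the law of }\tfrac12\delta_{U/2}+\tfrac12\delta_{(U+1)/2}.$$

An atomless law on $\mathbb R^n$ can be carried by a Borel map onto any law on a Polish space. Hence every element of $K$ occurs with any prescribed law of $X$.

PROPOSITION 3.1. *Under a) and f), $R(X,Y)=r(\Lambda)$ for a function $r$ on $K$, where $\Lambda$ is the law of $\nu$. If $V$ is uniform, $\mathcal F'\subset\mathcal F$ are $\sigma$-fields, and $\Lambda',\Lambda$ are the laws of $\nu'=P(V\in\cdot\mid\mathcal F')$ and $\nu=P(V\in\cdot\mid\mathcal F)$, then $r(\Lambda')\le r(\Lambda)$.*

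PROOF: Let $P_0,P_0'$ be laws of predictors, and let $k,k'$ be Borel maps carrying them to $\Lambda,\Lambda'$. Using new independent randomness, draw $X$ from $P_0(\cdot\mid k=\nu)$ and $X'$ from $P_0'(\cdot\mid k'=\nu')$. Then $X\sim P_0$, $X'\sim P_0'$, and

$$P(V\in\cdot\mid\mathcal F,X,X')=k(X),\qquad P(V\in\cdot\mid\mathcal F',X')=k'(X').$$

So $k,k'$ are the conditional laws of $V$ given $X,X'$ respectively, and f) gives $R(X',V)\le R(X,V)$. The case $\mathcal F'=\mathcal F$, applied in both directions, shows that $r$ is well defined. The general case gives the inequality. □

Write $s\nu$ for the image of $\nu$ under a map $s$, and put $s_1(y)=py$, $s_2(y)=p+qy$. Suppose that the two populations have conditional laws $\nu_i\sim\Lambda_i$ and, in the ordered case, that $\mu_1$ lies to the left of $\mu_2$. The pooled population then has the following element of $K$.

- Type (A) gives $p\Lambda_1+q\Lambda_2$.
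- Type (B) gives the law $\Lambda_1\oplus_p\Lambda_2$ of a measure which equals $s_1\nu_1$ with probability $p$ and $s_2\nu_2$ with probability $q$.
- Type (C) gives the law of $p\,s_1\nu_1+q\,s_2\nu_2$. Here $\nu_1,\nu_2$ are functions of the same $X$, and every coupling of $\Lambda_1,\Lambda_2$ can occur.

PROPOSITION 3.2. *The measure $\tau$ satisfies a)–g). The measure $H_\alpha$ satisfies a)–d), f) and g).*

PROOF: Since $EF(v)=v$,

$$1-\tau=6\int_0^1E[F(v)(1-F(v))]\,dv=3E\iint|y-z|\,\nu(dy)\nu(dz). \tag{4}$$

By (1) and (4), $0\le\tau\le1$, with $\tau=0$ exactly when $\nu=\lambda$ almost surely and $\tau=1$ exactly when $\nu$ is almost surely a point mass. In f) we have $P(V\le v\mid X')=E[F(v)\mid X']$, so Jensen's inequality applies. This recovers Li's result. Substituting the three descriptions above into (1) and (4) gives, for $Q=pQ_1+qQ_2$,

$$\begin{aligned}
&\text{(A)}&\tau(Q)&=p\,\tau(Q_1)+q\,\tau(Q_2),\\
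&\text{(B)}&1-\tau(Q)&=p^2(1-\tau(Q_1))+q^2(1-\tau(Q_2)),\\
&\text{(C)}&\tau(Q)&=p^3\tau(Q_1)+q^3\tau(Q_2).
\end{aligned} \tag{5}$$

This proves g).

For $H_\alpha$, Jensen's inequality gives c) and d), and f) is the usual DPI for the Rényi divergence between the joint law and the product of its marginals. The identities (5) hold for $H_\alpha$ with exponents $1,\,2-\alpha,\,1$ in place of $1,2,3$. □

Conditions a)–g) are preserved by any $\psi$ as in Theorem 2.2, so its "if" part follows. Alternative (II) contradicts e), so its "only if" part will follow from Theorem 2.3.

## 4. Uniqueness of the dependence measure

In this section $R$ satisfies a)–d), f) and g). Pooling of type (A) will give an affine scale, type (B) a scaling law, and type (C) a recursion which can be solved.

The first step is a version of the mixture space theorem of Herstein and Milnor (1953). The fact that $r$ is real-valued takes the place of their continuity axiom.

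PROPOSITION 4.1. *The function $\psi(t)=r(M_t)$ is strictly increasing, and $r=\psi(1-\ell)$ for an affine $\ell:K\to[0,1]$. Moreover $\ell(M_t)=1-t$, and $\ell(\Lambda)<1$ for $\Lambda\ne\Pi$.*

PROOF: By Proposition 3.1, $r(\Pi)\le r\le r(M)$, and by d), $r(\Pi)<r(M)$. Type (A) says that mixing two elements of $K$ with a common third one, in the same proportion, preserves strict inequalities and equalities of $r$. For $s<t$, the law $M_t$ is obtained from $M_s$ by replacing a portion $t-s$ of $\Pi$ by $M$. Thus $\psi$ is strictly increasing.

Given $\Lambda$, let $t=\sup\{s:\psi(s)\le r(\Lambda)\}$. Suppose that $r(\Lambda)>\psi(t)$. Then $t<1$, and $r(\Lambda)<\psi(t+\varepsilon)$ for all small $\varepsilon>0$. For $0\le s<s'\le1$ and small $\varepsilon$, it follows that

$$\psi\Big(\frac{t+s}2\Big)<r\Big(\frac{\Lambda+M_s}2\Big)<\psi\Big(\frac{t+\varepsilon+s}2\Big)<\psi\Big(\frac{t+s'}2\Big).$$

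As $s$ varies, the first two terms bound uncountably many disjoint nonempty open intervals, which is impossible. The case $r(\Lambda)<\psi(t)$ is excluded in the same way, using $t-\varepsilon$ and $s'<s$.

Hence $r(\Lambda)=r(M_t)$, and we set $\ell(\Lambda)=1-t$. Replacing the two components of a mixture, one at a time, by the corresponding laws $M_t$ shows that $\ell$ is affine. The last assertion is d). □

Call a random probability measure $\nu$ on $\mathbb R$ *admissible* if $E\nu$ has a bounded density with bounded support. Nonrandom measures are included. The functionals below depend only on the law of $\nu$, and "affine" refers to mixtures of these laws. In contrast, $p\nu_1+q\nu_2$ denotes a pointwise combination of jointly distributed random measures.

PROPOSITION 4.2. *The function $\ell$ extends to a nonnegative affine functional $L$ of admissible random measures such that, for some $\beta>0$:*

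*(i) $L(\delta_Z)=0$ for every admissible random point mass;*

*(ii) $L(g\nu)=\rho^\beta L(\nu)$ if $g(y)=\rho y+b$ with $\rho>0$;*

*(iii) $L(\nu)\le\kappa\delta^{1+\beta}$ if $E\nu$ is carried by an interval of length $\delta$ and has density at most $\kappa$;*

*(iv) $\theta L(\nu)\le L(\nu')$ if $\theta\in(0,1)$ is constant and $\theta\nu\le\nu'$ almost surely.*

PROOF: First let $\nu$ be carried by $I$, with $E\nu\le\kappa\lambda$. For $0<\varepsilon<1/\kappa$, let $\Lambda_\varepsilon(\nu)\in K$ be the mixture, with weights $\varepsilon$ and $1-\varepsilon$, of the laws of $\nu$ and $\delta_Z$, where

$$Z\sim\frac{\lambda-\varepsilon E\nu}{1-\varepsilon}. \tag{6}$$

Since $\Lambda_{\theta\varepsilon}(\nu)=\theta\Lambda_\varepsilon(\nu)+(1-\theta)M$, the number

$$L(\nu)=\ell(\Lambda_\varepsilon(\nu))/\varepsilon$$

does not depend on $\varepsilon$. This functional is affine, extends $\ell$, satisfies (i), and obeys $0\le L(\nu)\le\kappa$.

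For (iv), write $\nu'=\theta\nu+(1-\theta)\eta$. Draw $(\nu,\eta)$ and an independent label $1,2,3$ with probabilities $\varepsilon\theta$, $\varepsilon(1-\theta)$, $1-\varepsilon$. According to the label, draw $V$ from $\nu$, from $\eta$, or from $(\lambda-\varepsilon E\nu')/(1-\varepsilon)$. Then $V$ is uniform. Let $\mathcal F$ reveal $(\nu,\eta)$, the label, and also $V$ if the label is 2 or 3. Let $\mathcal F'$ reveal $(\nu,\eta)$, whether the label is 3, and also $V$ if it is. The corresponding elements of $K$ are $\Lambda_{\varepsilon\theta}(\nu)$ and $\Lambda_\varepsilon(\nu')$. Proposition 3.1 gives (iv).

By type (B), the affine function $\Lambda\mapsto\ell(\Lambda\oplus_pM)$ is a strictly increasing function of $\ell(\Lambda)$. It vanishes at $M$, so it is a positive multiple of $\ell$. Since

$$\Lambda_{p\varepsilon}(s_1\nu)=\Lambda_\varepsilon(\nu)\oplus_pM,$$

the map $s_1$ multiplies $L$ by a positive constant. The same holds for $s_2$. Every increasing affine map $s$ of $I$ into itself is a composition of maps of these two forms. Therefore $L(s\nu)=c(s)L(\nu)$ with $c(s)>0$.

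Let $T(y)=\frac14+\frac y2$. For any admissible $\nu$, define $L(\nu)=c(T)^{-k}L(T^k\nu)$, with $k$ so large that $T^k\nu$ is carried by $I$. This does not depend on $k$, and it preserves affinity, (i) and (iv).

Let $g$ be increasing and affine, given by $z\mapsto\rho z+b$ in the coordinate $z=y-\frac12$. Then $T^{j+k}gT^{-k}$ is $z\mapsto2^{-j}(\rho z+2^{-k}b)$. For a suitable $j$, it maps $I$ into $I$ for every $k\ge0$. Hence, for large $k$,

$$L(g\nu)=c(T)^{-j}c(T^{j+k}gT^{-k})L(\nu).$$

The same identity holds with $\lambda$ in place of $\nu$, so the factor equals $L(g\lambda)$. Consequently $g\mapsto L(g\lambda)$ is a homomorphism from the increasing affine maps to $(0,\infty)$. A translation is conjugate to its own square, so it has value 1. The homomorphism is therefore a multiplicative function of the slope $\rho$. It is at most $1/\rho$ for $\rho\le1$. A solution of Cauchy's additive equation which is bounded above on an interval is linear, so the homomorphism equals $\rho^\beta$ for some real $\beta$.

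This proves (ii), and (iii) follows by rescaling the interval to $I$. Finally $2^{-\beta}=\ell(\Pi\oplus_{1/2}\Pi)<1$, so $\beta>0$. □

Write $\nu_1\prec\nu_2$ if there is a nonrandom $c$ such that $\nu_1$ is carried by $(-\infty,c]$ and $\nu_2$ by $[c,\infty)$. Put $m(\nu)=E\int y\,\nu(dy)$.

PROPOSITION 4.3. *There are numbers $a(p),b(q)>0$ and $h(p)\ge0$ such that, for all jointly distributed admissible $\nu_1\prec\nu_2$,*

$$L(p\nu_1+q\nu_2)=a(p)L(\nu_1)+b(q)L(\nu_2)+h(p)\big(m(\nu_2)-m(\nu_1)\big). \tag{7}$$

*If $\beta\ne1$, then $h(p)=0$.*

PROOF: Fix $p$. For pairs $(\eta_1,\eta_2)$ with $E\eta_1=E\eta_2=\lambda$, the quantity $L(p\,s_1\eta_1+q\,s_2\eta_2)$ is affine in the joint law. By type (C) it is a function of $(L(\eta_1),L(\eta_2))\in[0,1]^2$, strictly increasing in each argument. This function must therefore be affine. So there are $a',b'>0$ for which

$$W(\eta_1,\eta_2)=L(p\,s_1\eta_1+q\,s_2\eta_2)-a'L(\eta_1)-b'L(\eta_2)$$

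is constant on these pairs.

Now let $\eta_1,\eta_2$ be any admissible random measures on $I$. Mix their joint law with that of $(\delta_{Z_1},\delta_{Z_2})$, where the $Z_i$ are independent and chosen as in (6). This shows that $\varepsilon W(\eta_1,\eta_2)+(1-\varepsilon)W(\delta_{Z_1},\delta_{Z_2})$ equals the same constant. Hence $W(\eta_1,\eta_2)$ depends only on $E\eta_1$ and $E\eta_2$.

Any admissible pair $\nu_1\prec\nu_2$ can be carried to a pair $(s_1\eta_1,s_2\eta_2)$ by an increasing affine map which sends the separating point to $p$ and depends only on the mean measures. By (ii),

$$L(p\nu_1+q\nu_2)=a(p)L(\nu_1)+b(q)L(\nu_2)+N(E\nu_1,E\nu_2) \tag{8}$$

for some function $N$, with $a(p)=a'p^{-\beta}$ and $b(q)=b'q^{-\beta}$. By (i),

$$N(\sigma_1,\sigma_2)=L(p\delta_{Z_1}+q\delta_{Z_2})$$

for *every* coupling $(Z_1,Z_2)$ of admissible laws $\sigma_1\prec\sigma_2$. Thus $N$ is nonnegative and obeys the scaling law (ii). It is also jointly affine on pairs with a common separating point. Mixing with equal weights in two ways gives

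$$N(\sigma_1,\sigma_2)+N(\sigma_1',\sigma_2')=N(\sigma_1,\sigma_2')+N(\sigma_1',\sigma_2) \tag{9}$$

whenever $\sigma_1,\sigma_1'$ lie to the left of $\sigma_2,\sigma_2'$.

Let $\sigma^t$ denote the translate of $\sigma$ by $t$. For $t\ge0$ put

$$D(t)=N(\sigma_1,\sigma_2^t)-N(\sigma_1,\sigma_2)=N(\sigma_1^{-t},\sigma_2)-N(\sigma_1,\sigma_2).$$

By (9), the first expression is unchanged when $\sigma_1$ is replaced, and the second when $\sigma_2$ is replaced, as long as the order is kept. Any two ordered pairs are linked by such replacements, after first moving $\sigma_1$ far to the left. So $D$ does not depend on the pair, and consequently it is additive. From $kD(t)=D(kt)\ge-N(\sigma_1,\sigma_2)$ for all $k$ we get $D\ge0$. Thus $D(t)=ht$ with $h\ge0$. The scaling law gives $D(\rho t)=\rho^\beta D(t)$, so $h=0$ unless $\beta=1$.

It remains to show that

$$e(\sigma_1,\sigma_2)=N(\sigma_1,\sigma_2)-h\big(m(\sigma_2)-m(\sigma_1)\big)$$

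vanishes. It is unchanged by separate translations of its arguments which keep the order. By translating $\sigma_2$ far to the right, it therefore extends to a jointly affine function on all pairs of admissible laws. Suppose that each $\sigma_i$ is carried by an interval of length $\delta$ and has density at most $\kappa/\delta$. Making the two intervals adjacent and using (iii), we obtain

$$|e(\sigma_1,\sigma_2)|\le2\kappa(2\delta)^\beta+2h\delta. \tag{10}$$

Suppose next that both densities lie between $1/\kappa$ and $\kappa$ on an interval and vanish outside it. Cutting at quantiles writes each $\sigma_i$ as the average of $k$ laws. Each of these is carried by an interval of length $\delta=\kappa/k$ and has density at most $\kappa^2/\delta$. By affinity and (10), letting $k\to\infty$ gives $e(\sigma_1,\sigma_2)=0$.

In general, let $u$ be uniform on an interval containing both supports. The preceding case applies to $(u,u)$ and to $\big((\sigma_1+u)/2,(\sigma_2+u)/2\big)$. Affinity gives $e(\sigma_1,\sigma_2)=0$, and (8) becomes (7). □

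We find the coefficients by grouping three blocks in two ways, as in the classical characterizations of entropy (Aczél and Daróczy, 1975).

PROPOSITION 4.4. *One of the following holds for all $p$:*

*(I) $\beta=1$, $a(p)=b(p)=p^2$ and $h(p)=6pq$;*

*(II) $\beta=1-\alpha$, $a(p)=b(p)=p^\alpha$ and $h(p)=0$, with a fixed $\alpha\in(0,1)$.*

PROOF: Take $\nu_1\prec\nu_2\prec\nu_3$ and positive weights with $x+y+z=1$. Expand $L(x\nu_1+y\nu_2+z\nu_3)$ by (7), splitting off either the first or the last block. We may take each $\nu_i$ to be the uniform law on an interval, or a random point mass with that mean measure. Switching between these choices changes $L(\nu_i)$ and no other term of the expansions. Translating $\nu_1$ to the left changes only $m(\nu_1)$. The coefficients of these four quantities must therefore agree:

$$a(x)=a(x+y)\,a\Big(\frac x{x+y}\Big),\qquad b(z)=b(y+z)\,b\Big(\frac z{y+z}\Big), \tag{11}$$

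$$b(y+z)\,a\Big(\frac y{y+z}\Big)=a(x+y)\,b\Big(\frac y{x+y}\Big), \tag{12}$$

$$h(x)=a(x+y)\,h\Big(\frac x{x+y}\Big)+\frac x{x+y}\,h(x+y). \tag{13}$$

Cutting $\lambda$ at $p$ also gives

$$1=a(p)p^\beta+b(q)q^\beta+\tfrac12h(p). \tag{14}$$

By (11), $a$ and $b$ are multiplicative, and by (14) they are locally bounded above. Hence $a(p)=p^\alpha$ and $b(p)=p^{\alpha'}$ for real $\alpha,\alpha'$. Since $(x+y)(y+z)=y+xz$, Equation (12) reads $y^{\alpha-\alpha'}=(y+xz)^{\alpha-\alpha'}$. Thus $\alpha=\alpha'$, and

$$h(p)=2\big(1-p^{\alpha+\beta}-q^{\alpha+\beta}\big). \tag{15}$$

Suppose that $\alpha+\beta\ne1$. Then $h(\frac12)\ne0$, so $\beta=1$, and $h\ge0$ gives $\alpha>0$. Equation (13) says that $h(pv)=p^\alpha h(v)+vh(p)$ for $p,v\in(0,1)$. By (15), $h(v)/v\to2(\alpha+1)$ as $v\downarrow0$. Dividing by $v$ and passing to the limit gives

$$h(p)=2(\alpha+1)(p-p^\alpha).$$

The derivative of this expression at $p=1$ is $2(\alpha+1)(1-\alpha)$, while that of (15) is $-2(\alpha+1)$. Hence $\alpha=2$, which is (I).

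Suppose that $\alpha+\beta=1$. Then $h=0$ and $\alpha<1$. Let $\nu$ be uniform within each half of $I$, giving the halves masses $(p,q)$ or $(q,p)$ with equal probability, where $p\ne\frac12$. Its law lies in $K\setminus\{\Pi\}$, so $2^{\alpha-1}(p^\alpha+q^\alpha)=L(\nu)<1$. By convexity this is impossible for $\alpha\le0$. This is (II). □

The recursion applies only when the masses of the blocks are nonrandom. We remove this restriction with (iv), so that the DPI does the work of a continuity assumption. Monotonicity plays a similar role for lotteries in Delbaen, Drapeau and Kupper (2011).

PROOF OF THEOREM 2.3: Divide $I$ into intervals $I_1,\dots,I_k$ of length $1/k$, and let $\lambda_j$ be uniform on $I_j$.

*Case (I).* Put $L_0(\nu)=3E\iint|y-z|\,\nu(dy)\nu(dz)$. This functional is affine and satisfies (7) with the same coefficients as $L$. Hence $\Delta=L-L_0$ is affine and

$$\Delta(p\nu_1+q\nu_2)=p^2\Delta(\nu_1)+q^2\Delta(\nu_2)\qquad(\nu_1\prec\nu_2). \tag{16}$$

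For a random measure $\nu$ on $I$, write $w_j=\nu(I_j)$, and $\nu_j=\nu(\cdot\mid I_j)$ when $w_j>0$. Terms of weight zero are omitted below.

Suppose first that $E\nu\le2\lambda$ and that the vector $w$ takes finitely many values $\omega$, with probabilities $\pi_\omega>0$. Let $\nu_{j,\omega}$ have the conditional law of $\nu_j$ given $w=\omega$. It is admissible. Affinity and repeated use of (16) give

$$\Delta(\nu)=\sum_{j,\omega}\pi_\omega\omega_j^2\,\Delta(\nu_{j,\omega}).$$

For fixed $j$, mix the laws of the $\nu_{j,\omega}$ with weights $\pi_\omega\omega_j/Ew_j$. The resulting mean measure is carried by $I_j$ and has density at most $2/Ew_j$. By (iii), $\sum_\omega\pi_\omega\omega_jL(\nu_{j,\omega})\le2/k^2$. Also $L_0(\nu_{j,\omega})\le3/k$. Since $\omega_j^2\le\omega_j$,

$$|\Delta(\nu)|\le5/k. \tag{17}$$

Now let $\nu$ be arbitrary with $E\nu=\lambda$. For an integer $S\ge2k^2$, put $\theta=1-k/S$ and

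$$w_j^-=\frac{\lfloor Sw_j\rfloor}{\sum_i\lfloor Sw_i\rfloor},\qquad w_j^+=\frac{\lceil Sw_j\rceil}{\sum_i\lceil Sw_i\rceil}.$$

These probability vectors take finitely many values, and $\theta w_j^-\le w_j$, $\theta w_j\le w_j^+$. They are the cell masses of

$$\nu^-=\sum_jw_j^-\nu_j,\qquad\nu^+=\theta\nu+\sum_j(w_j^+-\theta w_j)\lambda_j.$$

We have $\theta\nu^-\le\nu$ and $\theta\nu\le\nu^+$. Moreover $E\nu^-\le\lambda/\theta\le2\lambda$ and $E\nu^+\le(\theta+k(1-\theta))\lambda\le2\lambda$. By (iv) and (17),

$$\theta\big(L_0(\nu^-)-5/k\big)\le L(\nu)\le\theta^{-1}\big(L_0(\nu^+)+5/k\big).$$

Both $\nu^\pm$ are within $1-\theta$ of $\nu$ in total variation, so $L_0(\nu^\pm)\to L_0(\nu)$ as $S\to\infty$. Letting $S\to\infty$ and then $k\to\infty$ gives $L(\nu)=L_0(\nu)$. By (4), $\ell=1-\tau$, that is, $R=\psi(\tau)$.

*Case (II).* For a nonrandom measure $\sum_jw_j\lambda_j$ with density $f$, Equation (7) and (ii) give

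$$L\Big(\sum_jw_j\lambda_j\Big)=k^{\alpha-1}\sum_jw_j^\alpha=\int_0^1f^\alpha dv.$$

By affinity, $L(\nu)=E\int f^\alpha dv$ whenever $\nu$ takes finitely many values of this form. This covers copula densities which are constant on a grid.

If the copula density is continuous and positive on the closed cube, so is the conditional density. By uniform continuity, for each $\theta<1$ there is a $\nu'$ of the preceding kind with $\theta\nu\le\nu'$ and $\theta\nu'\le\nu$. Applying (iv) and letting $\theta\uparrow1$ gives $\ell=1-H_\alpha$ here too.

Finally, (7) and (i) give $\ell(J)=0$. So $R$ is maximal at $J$, although the conditional law of $Y$ has two atoms there. Both alternatives occur by Proposition 3.2. □

## 5. Sharpness of the pooling condition

Each of the three types is needed for uniqueness, and known measures show this.

PROPOSITION 5.1. *If any one of (A), (B), (C) is deleted from g), there is a measure satisfying all remaining conditions which is not a function of $\tau$.*

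PROOF: Let $\tilde F$ be an independent copy of the random function $F$, and put

$$R_A=3\int_0^1E|F(v)-\tilde F(v)|\,dv,\qquad R_B=3\int_0^1E|F(v)-v|\,dv,$$

$$R_C=1-\frac{15}8E\iint|y-z|^{1/2}\nu(dy)\nu(dz).$$

The first belongs to the class of Ansari et al. (2026). The second is Li's $L^1$ measure, normalized as in Trutschnig (2011). The third is a kernel measure in the sense of Huang, Deb and Sen (2022), applied to $V$.

The integrands of $R_A$ and $R_B$ vanish exactly when $F(v)=v$ almost surely. The inequality $|x-y|\le x+y-2xy$ on $I^2$ bounds both by $2v(1-v)$, with equality exactly when $F(v)\in\{0,1\}$ almost surely. The map $\nu\mapsto\iint|y-z|^{1/2}d\nu\,d\nu$ is strictly concave (Székely and Rizzo, 2013), vanishes exactly at point masses, and equals $8/15$ at $\lambda$. Together with Jensen's inequality, these facts give a)–f) for all three measures.

Direct substitution gives identities of the form (5). For $R_A$ they hold in types (B) and (C) with exponents $3$ and $2$. For $R_B$ they hold in types (A) and (C) with exponents $1$ and $2$. For $R_C$ they hold in types (A) and (B) with exponents $1$ and $3/2$.

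Finally, $\tau=\frac14$ at both $M_{1/4}$ and $J$. The triple $(R_A,R_B,R_C)$ equals $(\frac7{16},\frac14,\frac14)$ at $M_{1/4}$ and $(\frac12,\frac12,1-\frac{15}{16\sqrt2})$ at $J$. □

In the other direction, the condition cannot be extended to even one more design.

PROPOSITION 5.2. *A measure satisfying a)–g) is consistent on no design other than those of types (A), (B) and (C).*

PROOF: By Theorem 2.2 it suffices to consider a design on which $\tau$ is consistent. Put $P=pP_1+qP_2$, $\mu=p\mu_1+q\mu_2$ and $\pi=p\,dP_1/dP$. Let $G_i$ be the distribution function of $\mu_i$. Define $Q_i$ by the conditional distribution function

$$G_i(t\mid x)=G_i(t)+f_i(x)\,g_i(G_i(t)).$$

Here $f_i$ is bounded with $\int f_i\,dP_i=0$, the function $g_i$ is Lipschitz and vanishes at $0$ and $1$, and $\|f_i\|_\infty\operatorname{Lip}(g_i)\le1$. Then

$$\tau(Q_i)=6\int f_i^2dP_i\int g_i^2d\lambda,$$

$$\tau(pQ_1+qQ_2)=6\iint\big[\pi(x)G_1(t\mid x)+(1-\pi(x))G_2(t\mid x)\big]^2P(dx)\mu(dt)-2. \tag{18}$$

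Changing the sign of either $f_i$ does not change $\tau(Q_i)$. So the terms of (18) which are linear in $f_1$ or in $f_2$ vanish. In particular,

$$\int\pi(1-\pi)f_1f_2\,dP\cdot\int g_1(G_1)g_2(G_2)\,d\mu=0. \tag{19}$$

Take $f_2=0$. Any two nonzero choices of $(f_1,g_1)$ can be scaled down to give the same $\tau(Q_1)$, and then they give the same value in (18). Therefore

$$\frac{\int\pi f_1^2\,dP_1}{\int f_1^2\,dP_1}\cdot\frac{\int g_1(G_1)^2d\mu}{\int g_1^2\,d\lambda}$$

is constant. Both factors are positive and vary separately, so each is constant.

Since $P_1$ is atomless, $f_1$ can be supported in any set of positive $P_1$-measure. Hence $\pi$ is constant $P_1$-almost surely. By symmetry it is constant $P_2$-almost surely. If the constants differ, $P_1$ and $P_2$ are mutually singular. If they agree, $P_1=P_2$.

Constancy of the second factor shows that the image of $\mu$ under $G_1$ is a multiple of $\lambda$ on $(0,1)$. In particular the level sets of $G_1$ in $O_1=\{0<G_1<1\}$ are $\mu$-null, and $\mu$ is a multiple of $\mu_1$ on the open interval $O_1$. Likewise $\mu$ is a multiple of $\mu_2$ on $O_2=\{0<G_2<1\}$.

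If $O_1\cap O_2$ is empty, $\mu_1$ and $\mu_2$ are ordered. Otherwise the intersection is an initial segment of one of the $O_i$, so it has positive $\mu$-measure. Then $\mu_2$ is a positive multiple of $\mu_1$ on $O_1$, and $\mu_1$ is a positive multiple of $\mu_2$ on $O_2$. The two laws are thus equivalent and proportional, so $\mu_1=\mu_2$.

Only the design with $P_1=P_2$ and $\mu_1=\mu_2$ remains to be excluded. It violates (19) with $f_1=f_2\ne0$ and $g_1=g_2\ne0$. □

## 6. Further extension

Li (2015) also considered a response $Y=(Y_1,\dots,Y_m)$. Normalized measures for this case are given by Ansari and Fuchs (2022) and Huang, Li and Wang (2025). Conditions a)–f) keep their meaning, but "ordered" in g) has two natural readings. The populations may be ordered in all coordinates in the same direction, or just in a specified coordinate. The first reading can be satisfied and the second cannot.

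Let $V=(F_{Y_1}(Y_1),\dots,F_{Y_m}(Y_m))$. Let $V'$ be a conditionally independent copy of $V$ given $X$, and let $V''$ be an independent copy. We use a Gini mean difference averaged over positive directions:

$$\Gamma=\int_{I^m}E|u\cdot(V-V')|\,du,\qquad\Gamma_0=\int_{I^m}E|u\cdot(V-V'')|\,du.$$

PROPOSITION 6.1. *The measure $1-\Gamma/\Gamma_0$ equals $\tau$ for $m=1$. For every $m$ it satisfies a)–g), if "ordered" means that for some $c\in\mathbb R^m$ one law is carried by $\{y\le c\}$ and the other by $\{y\ge c\}$, coordinatewise.*

PROOF: The first claim is (4). With $G_{u,t}=P(u\cdot V\le t\mid X)$,

$$\Gamma_0-\Gamma=2\int_{I^m}\int_{\mathbb R}\operatorname{Var}(G_{u,t})\,dt\,du.$$

This gives c), and f) follows by Jensen's inequality. If $\Gamma=\Gamma_0$, then $u\cdot V$ is independent of $X$ for almost all $u\in I^m$. For bounded $f$, the identity $E[f(X)e^{u\cdot V}]=Ef(X)\,Ee^{u\cdot V}$ then extends analytically to all $u\in\mathbb C^m$, so $V$ is independent of $X$. The converse is clear, which gives d). Also $\Gamma=0$ exactly when $V=V'$ almost surely, which gives e).

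Let $\Gamma_1,\Gamma_2$ be the values in the two populations. In types (A), (B) and (C), the pooled values are respectively

$$p\Gamma_1+q\Gamma_2,\qquad p^2\Gamma_1+q^2\Gamma_2,\qquad p^3\Gamma_1+q^3\Gamma_2+\tfrac12mpq.$$

For the last formula, note that $u\cdot(V-V')$ has a fixed sign when $V$ comes from one specified population and $V'$ from the other. All values of $\Gamma_0$ are fixed by the design, so g) follows. □

PROPOSITION 6.2. *For $m\ge2$, no measure satisfies a)–g) if "ordered" means that the laws of the first coordinate are ordered.*

PROOF: Restrict attention to $V$ uniform on $I^m$. Propositions 3.1 and 4.1 hold with $I^m$ in place of $I$, with the same proofs. Let $\oplus$ denote pooling of type (B) with $p=\frac12$, with the cube cut at $v_1=\frac12$.

The quantity $\ell(\Lambda_1\oplus\Lambda_2)$ is jointly affine, is a function of $\ell(\Lambda_1)$ and $\ell(\Lambda_2)$, and vanishes at $(M,M)$. So it equals $a\ell(\Lambda_1)+b\ell(\Lambda_2)$ with $a,b>0$. By d), $a+b=\ell(\Pi\oplus\Pi)<1$.

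Put $\Pi_0=\Pi$ and $\Pi_{k+1}=\Pi_k\oplus\Pi_k$. Then $\Pi_k$ corresponds to observing the first $k$ binary digits of $V_1$, and $\ell(\Pi_k)=(a+b)^k\to0$. By Proposition 3.1, observing $V_1$ itself gives $\ell=0$, and hence $R=1$. But $V$ is not a function of $V_1$, contrary to e). □

## 7. Conclusion

Li's conditions, together with consistency under three types of pooling, determine the dependence measure up to an increasing change of scale. Calibration on normal distributions then determines it completely. Each type of pooling is needed, and consistency on any further design is impossible. Thus any measure with Li's properties which ranks two distributions differently from $\tau$ must violate (2) on one of the three types of design.

We have worked with continuous random variables, as in Li (2015). We have not classified measures for responses with atoms, the values on nonregular copulas in alternative (II), or all solutions for vector responses under coordinatewise ordering.

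## References

Aczél, J. and Daróczy, Z. (1975). *On Measures of Information and Their Characterizations.* Academic Press.

Ansari, J. and Fuchs, S. (2022). A direct extension of Azadkia & Chatterjee's rank correlation to multi-response vectors. arXiv:2212.01621.

Ansari, J. and Fuchs, S. (2025). An ordering for the strength of functional dependence. arXiv:2511.06498, version of December 2026.

Ansari, J., Langthaler, P. B., Fuchs, S. and Trutschnig, W. (2026). Quantifying and estimating dependence via sensitivity of conditional distributions. *Bernoulli*.

Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. *Ann. Statist.* 49.

Borgonovo, E., Figalli, A., Ghosal, P., Plischke, E. and Savaré, G. (2025). Convexity and measures of statistical association. *J. R. Stat. Soc. B*.

Chatterjee, S. (2021). A new coefficient of correlation. *J. Amer. Statist. Assoc.* 116.

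Delbaen, F., Drapeau, S. and Kupper, M. (2011). A von Neumann–Morgenstern representation result without weak continuity assumption. *J. Math. Econom.* 47.

Dette, H., Siburg, K. F. and Stoimenov, P. A. (2013). A copula-based non-parametric measure of regression dependence. *Scand. J. Statist.* 40.

Foster, J. E. and Shorrocks, A. F. (1991). Subgroup consistent poverty indices. *Econometrica* 59.

Frankel, D. M. and Volij, O. (2011). Measuring school segregation. *J. Econom. Theory* 146.

Griessenberger, F., Junker, R. R. and Trutschnig, W. (2022). On a multivariate copula-based dependence measure and its estimation. *Electron. J. Stat.* 16.

Huang, W., Li, Z. and Wang, Y. (2025). A multivariate extension of Azadkia–Chatterjee's rank coefficient. arXiv:2512.07443.

Huang, Z., Deb, N. and Sen, B. (2022). Kernel partial correlation coefficient: a measure of conditional dependence. *J. Mach. Learn. Res.* 23.

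Herstein, I. N. and Milnor, J. (1953). An axiomatic approach to measurable utility. *Econometrica* 21.

Kokol Bukovšek, D., Lazić, P., Mojškerc, B. and Stopar, N. (2026). The exact region determined by Spearman's footrule, Gini's gamma and Kendall's tau. arXiv:2601.07993.

Li, H. (2015). A new class of nonsymmetric multivariate dependence measures. arXiv preprint, November 2015.

Rényi, A. (1959). On measures of dependence. *Acta Math. Acad. Sci. Hungar.* 10.

Shorrocks, A. F. (1984). Inequality decomposition by population subgroups. *Econometrica* 52.

Siburg, K. F. and Stoimenov, P. A. (2008). Gluing copulas. *Comm. Statist. Theory Methods* 37.

Strothmann, C., Dette, H. and Siburg, K. F. (2024). Rearranged dependence measures. *Bernoulli* 30.

Székely, G. J. and Rizzo, M. L. (2013). Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference* 143.

Trutschnig, W. (2011). On a strong metric on the space of copulas and its induced dependence measure. *J. Math. Anal. Appl.* 384.

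Wiesel, J. (2022). Measuring association with Wasserstein distances. *Bernoulli* 28.
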